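# How Many Model Calls Does a Private Token Need? Vocabulary Size versus Computation in Differentially Private In-Context Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the number of model calls per token trades off against vocabulary size when generating demonstrations for Differentially Private In-Context Learning (DP-ICL). Consider generators that follow the private data whenever its records almost all agree. With $n$ records, constant $\varepsilon$ and $\delta$ of order $1/n$, no such generator can release more than $O(n^2)$ tokens. We show that three calls per token reach $\Omega(n^2/\log n)$ tokens for every vocabulary, with no additive noise. With two calls, a large vocabulary reduces the optimum to $\Theta(n)$. With one call, the optimum is divided by the vocabulary size. For $\delta=n^{-a}$ with $a>1$, and $M>a$ calls, the optimum over large vocabularies is $\Theta(\min\{n^2/\log n,\,n^{M-a}\})$. The proofs use a composition theorem for heavy-tailed privacy losses and a tracing attack based on accidental agreement.

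## 1. Introduction

A Large Language Model (LLM) can learn a task from demonstrations in its prompt, and it can also leak them. Tang et al. (2024) therefore replace private demonstrations by synthetic ones that satisfy Differential Privacy (DP). For each token, they call the LLM on $M$ freshly sampled shards of the data, average the next-token distributions, add Gaussian noise and take the argmax over a limited vocabulary.

Yamasaki et al. (2025) analyze this procedure in the Bayesian framework of Xie et al. (2022). Their condition for recovering the ground-truth concept contains a noise error that grows with the vocabulary size. This supports limiting the vocabulary, and it motivates their Plausible Token Amplification (PTA), which sharpens each shard's distribution before noise is added.

Their AGNews configuration uses 30,000 records per label, ten private calls per token and ten candidate tokens. Each token is thus decided by a very small part of the data. We ask whether the vocabulary penalty comes from privacy itself or from making few calls, and how many calls remove it.

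For $\delta$ of order $1/n$, the scale used in their experiments, the answer is three. Table 1 gives the largest number of tokens that any generator can release.

**Table 1.** Optimal number of tokens, up to a logarithmic factor, for vocabulary size $k=n^\kappa$, constant $\varepsilon$ and $\delta=c/n$ with a small constant $c$.

| Calls per token | $\kappa<1$ | $1<\kappa<2$ | $\kappa>2$ |
|---|---|---|---|
| 1 | $n^2/k$ | $0$ | $0$ |
| 2 | $n^2$ | $n^2$ | $n$ |
| 3 | $n^2$ | $n^2$ | $n^2$ |
| Unlimited | $n^2$ | $n^2$ | $n^2$ |

The three-call generator releases a token when three random shards vote for it. This cubes the average vote distribution, so amplification applied after averaging takes the place of the Gaussian noise. The earlier analyses we know require a growing number of calls to reach $n^{2-o(1)}$ tokens over arbitrary vocabularies (Appendix B). Our contributions are the following.

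**Call complexity of DP-ICL (Section 3):** We prove upper and lower bounds for every constant number of calls. The impossibility results allow adaptive calls, hidden state and lookahead.

**Decoding by agreement (Section 4):** We prove a composition theorem showing that agreement decoders stay private over almost $n^2$ tokens. One of them eliminates the noise error in the setting analyzed by Yamasaki et al.

**Numerical example (Section 5):** With the AGNews privacy parameters, three calls per token permit 10,000 tokens per label over the full vocabulary.

## 2. Preliminaries

### 2.1. DP-ICL

The dataset has $n$ records, and the vocabulary $\mathcal V$ has $k\ge2$ tokens. We write $T$ for the total number of tokens in all generated demonstrations. Two datasets are neighbors if one record is replaced. A generator is $(\varepsilon,\delta)$-DP if its output laws $P,Q$ on any neighbors satisfy $P(E)\le e^\varepsilon Q(E)+\delta$ for all events $E$. Throughout,

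$$0<\varepsilon\le1,\qquad 0<\delta\le\varepsilon^2/3,\qquad \Lambda=\log(1/\delta).$$

A *call* evaluates the next-token distribution $p(\cdot\mid S,\text{prefix})$ for a shard $S$ of $N$ records. We turn it into a *vote* by coordinated sampling, as in Hot PATE (Cohen et al., 2023). At each position, draw public independent standard exponentials $(E_v)_{v\in\mathcal V}$. The shard votes for

$$\arg\max_v\; p(v\mid S,\text{prefix})/E_v .$$

The vote has law $p(\cdot\mid S,\text{prefix})$, and shards with equal predictions cast equal votes.

Fix the prefix and the exponentials, and let $q_v$ be the probability that a uniformly random shard votes for $v$. A shard contains a given record with probability $N/n$. Neighboring datasets therefore satisfy

$$d_{\rm TV}(q,q')\le\Delta:=N/n. \tag{1}$$

### 2.2. Problem setting

An *$M$-call generator* accesses the records only through calls, makes at most $M$ calls per position, and outputs $y\in\mathcal V^T$. Calls on public prompts are free. The generators of Tang et al. and Yamasaki et al. have this form.

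To measure what is possible, we take $N=1$ and a simple model. The dataset is a table $x\in\mathcal V^{n\times T}$, and a call on record $i$ at position $t$ returns the point mass at $x_{i,t}$. The generator may make its calls adaptively and in any order, and may postpone all output until the end.

The generator is *$\eta$-faithful* if $\Pr[y_t=v]\ge2/3$ whenever at least $(1-\eta)n$ records have $x_{i,t}=v$. Let $T^*$ be the largest $T$ admitting an $(\varepsilon,\delta)$-DP, $\eta$-faithful, $M$-call generator.

This weak requirement makes the impossibility results stronger. Our constructions are private for every LLM and every $N$, and their accuracy guarantees hold conditionally on the past.

## 3. Call complexity of DP-ICL

**Theorem 1** (Calls versus vocabulary). *Fix $M\ge1$ and $0<\eta\le1/(10M)$. There are $c,C>0$, depending only on $M$ and $\eta$, such that the following hold when $\varepsilon n\ge C$ and $n\delta\le c$.*

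*(a) Even with unlimited calls,*
$$T^*\le C\Big(\varepsilon n+\frac{\varepsilon^2n^2}{\log(1/(n\delta))}\Big).$$

*(b) If $M\ge2$, then for every vocabulary,*
$$T^*\ge\Big\lfloor c\min\Big\{\frac{\varepsilon^2n^2}{\Lambda},\ \delta\varepsilon^{M-1}n^M\Big\}\Big\rfloor .$$
*The second term of the minimum can be dropped if $k\le(c\varepsilon n/\Lambda)^M$.*

*(c) If $k\ge(C\varepsilon n)^M$, then $T^*\le C\delta\varepsilon^{M-1}n^M$.*

*(d) If $M=1$, then $T^*\le C\varepsilon^2n^2/k$. If also $k\le c\varepsilon n/\Lambda$, then $T^*\ge\lfloor c\varepsilon^2n^2/(k\Lambda)\rfloor$.*

Appendix C proves the upper bounds on $T^*$, and Appendix D proves the lower bounds. Part (a) is the known fingerprinting bound, adapted to faithfulness, and serves as the benchmark. Parts (b) and (c) match in $\varepsilon$, $\delta$ and $n$ on the term caused by the limit on calls. Table 1 follows by substitution, as does the next statement.

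**Corollary 1.** *Fix $\varepsilon$ and $a>1$, and let $\delta=n^{-a}$. For fixed $M>a$ and $k\ge(C\varepsilon n)^M$,*
$$T^*=\Theta\big(\min\{n^2/\log n,\ n^{M-a}\}\big).$$
*For sufficiently small fixed $\eta$, exactly $\lceil a\rceil+2$ calls are needed to match unlimited calls, up to a constant factor, on every vocabulary.*

Two effects explain these bounds.

**(i) Accidental agreement.** Suppose that about $1/\varepsilon$ records share a rare token. With probability about $(\varepsilon n)^{-M}$, all $M$ calls land on them. The generator cannot tell this event from real consensus, so it must usually release the token. When $k\gg(\varepsilon n)^M$, random outputs are spread too thinly to hide the release. Each such release contributes about $\varepsilon$ of excess privacy loss, which accounts for (c).

**(ii) Ordinary fluctuations.** Small privacy losses accumulate according to the Hellinger distance. An output probability $q_v^M$ has square root $q_v^{M/2}$, which is Lipschitz at zero exactly when $M\ge2$. This is why the factor $k$ in (d) appears only with one call.

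## 4. Proposed method

### 4.1. Decoding by agreement

All shards below are drawn independently and afresh at each position. The chosen shards and the number of calls are kept secret. The symbol $\bot$ denotes abstention, and may be replaced by a token from the public model.

**Decoder A (agreement).** Draw $M$ shards. If all vote for $v$, output $v$ with probability $9/10$. In every other case, output $\bot$.

**Decoder B (agreement with retries).** Draw three shards, and output their vote if they agree. Otherwise try again. Output $\bot$ after three failed attempts.

**Decoder C (thresholded histogram).** Draw a $\mathrm{Poisson}(M)$ number of shards. Release each token that has at least $r\ge2$ votes, together with its exact count.

Decoder A attains the bounds in Theorem 1. Its coin prevents an abstention from revealing one dissenting record. Decoder B makes at most nine calls and never errs under consensus.

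Decoder C is a Poisson version of the sample-and-threshold mechanism of Bharadwaj and Cormode (2022), and suits weak consensus. With $r=3$, it releases any token having $q_v\ge6/M$ with probability at least $1-25e^{-6}>0.93$. It can therefore supply a privately chosen vocabulary, an extension that Yamasaki et al. leave to future work.

### 4.2. Privacy guarantee

These decoders can have infinite privacy loss, so their Rényi divergences of order above one need not be finite. The next theorem treats ordinary steps and rare jumps separately.

**Theorem 2** (Composition with rare jumps). *Let $r\ge2$ be an integer and $\lambda\ge1$. Let $P,Q$ be laws of $T$ outputs from a countable set. Suppose that at every step and every history, their conditional laws $P_t,Q_t$ satisfy*

$$\sum_y\big(\sqrt{P_t(y)}-\sqrt{Q_t(y)}\big)^2\le h^2,\qquad
\sum_{y:\,P_t(y)>2^{1/\lambda}Q_t(y)}\big(P_t(y)^{1/r}-Q_t(y)^{1/r}\big)^r\le d^r .$$

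*Put $u=1-2^{-1/(\lambda r)}$, and assume $Td^r\le u^r$. Then every event $E$ satisfies*

$$P(E)-e^\varepsilon Q(E)\le
\underbrace{e^{\,4\lambda(\lambda+1)Th^2-\lambda\varepsilon/2}}_{\text{ordinary steps}}
+\underbrace{b_r\Big(1+\frac{2(r-1)}{\varepsilon}\Big)^{r-1}Td^r}_{\text{rare jumps}}, \tag{2}$$

*where $b_r$ is the number of partitions of an $r$-element set.*

For our decoders, both $h$ and $d$ are $O(\Delta)$ whatever the vocabulary. This gives the following guarantee, proved with Theorem 2 in Appendix D.

**Theorem 3** (Privacy of the decoders). *Let $(r,K)$ be $(M,6M)$ for Decoder A with $M\ge2$, $(3,14)$ for Decoder B, and $(r,eM)$ for Decoder C. For every LLM and vocabulary, $T$ adaptive uses are $(\varepsilon,\delta)$-DP if*

$$T\le c_r\min\Big\{\frac{\varepsilon^2}{\Lambda(K\Delta)^2},\ \frac{\delta\varepsilon^{r-1}}{(K\Delta)^r}\Big\}. \tag{3}$$

*Suppose instead that Decoder A secretly replaces $\bot$ by a uniform token, and that $k\le(c_M\varepsilon/(\Lambda\Delta))^M$. Then $T\le c_M\varepsilon^2/(\Lambda\Delta^2)$ suffices for $M\ge2$, and $T\le c_1\varepsilon^2/(k\Lambda\Delta^2)$ suffices for $M=1$. The positive constants depend only on their subscripts.*

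### 4.3. Inference of the ground-truth concept

Let $p_{\rm prompt}$ be the law of a real demonstration of length $L$, and let $\theta^*$ be its concept. For a competing concept $\theta$, write $\ell_\theta(O)=\log\frac{p(O\mid\theta^*)}{p(O\mid\theta)}$.

**Proposition 1.** *Suppose that $|\ell_\theta|\le R$, and that at every prefix*
$$\mathbb E_S\,d_{\rm TV}\big(p(\cdot\mid S,\text{prefix}),\,p_{\rm prompt}(\cdot\mid\text{prefix})\big)\le\zeta .$$
*Then a demonstration from Decoder B is within total variation distance $6L\zeta$ of $p_{\rm prompt}$. With probability at least $1-\nu$, $m$ independently generated demonstrations satisfy*

$$\frac1m\sum_{j=1}^m\ell_\theta(\tilde O_j)\ \ge\ \mathbb E_{O\sim p_{\rm prompt}}\ell_\theta(O)-12RL\zeta-R\sqrt{\frac{2\log(1/\nu)}m}.$$

The proof is in Appendix D.4. The left side is the quantity that must exceed the delimiter constant in Lemma 1 of Yamasaki et al. Their analysis takes the distribution before noise to be the true one, which corresponds to $\zeta=0$. In that case Decoder B makes exactly three calls per token, its demonstrations have exactly the law of real ones, and the noise error is zero. Privacy only limits the total length $mL$, through (3).

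## 5. Numerical example

We use the AGNews parameters of Yamasaki et al.: $n=30{,}000$ records for a label, $N=2$, $\varepsilon=1$ and $\delta=1/30{,}000$. Thus $\Delta=1/15{,}000$. Apply Theorem 2 to Decoder A with $M=r=3$, $T=10^4$ and $\lambda=50$.

The probability of $\bot$ is at least $1/10$ and changes by at most $3\Delta$ (Appendix D.2). Hence

$$h^2\le\tfrac94\cdot2\Delta^2+\frac{(3\Delta)^2}{4/10}=27\Delta^2 .$$

The likelihood ratio at $\bot$ is at most $1+30\Delta<2^{1/50}$. Only tokens can therefore be jumps, and we may take $d=\Delta$. The side condition holds because $Td^3<3\times10^{-9}$ and $u^3>9\times10^{-8}$. The right side of (2) is at most

$$e^{-12.76}+125\,T\Delta^3<3.3\times10^{-6}<\delta .$$

Three calls per token thus permit 10,000 tokens per label over all 32,000 vocabulary items. The experiment of Yamasaki et al. generates 100 tokens per label, with ten calls and ten candidates. This is a privacy calculation only, and we have not measured downstream accuracy.

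## 6. Conclusion

The cost of a large vocabulary in private generation depends sharply on the number of calls. With $M$ calls, accidental agreement can no longer be hidden once the vocabulary exceeds about $(\varepsilon n)^M$. For $\delta$ of order $1/n$, three calls make such agreement rare enough that it need not be hidden, and two calls do not.

## References

- Amin, K., et al. Private prediction for large-scale synthetic text generation. arXiv:2407.12108, 2024.
- Bharadwaj, A. and Cormode, G. Sample and threshold differential privacy: Histograms and applications. AISTATS, 2022.
- Bun, M. and Steinke, T. Concentrated differential privacy: Simplifications, extensions, and lower bounds. TCC, 2016.
- Bun, M., Ullman, J., and Vadhan, S. Fingerprinting codes and the price of approximate differential privacy. STOC, 2014.
- Cheu, A. and Nayak, D. Differentially private multi-sampling from distributions. ALT, 2025.
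- Cohen, E., et al. Hot PATE: Private aggregation of distributions for diverse tasks. arXiv:2312.02132, 2023.
- Dagan, Y. and Kur, G. A bounded-noise mechanism for differential privacy. COLT, 2022.
- Dwork, C., Smith, A., Steinke, T., Ullman, J., and Vadhan, S. Robust traceability from trace amounts. FOCS, 2015.
- Epasto, A., Mahdian, M., Mirrokni, V., and Zampetakis, M. Optimal approximation-smoothness tradeoffs for soft-max functions. NeurIPS, 2020.
- Flemings, J., Razaviyayn, M., and Annavaram, M. Differentially private next-token prediction of large language models. arXiv:2403.15638, 2024.
- Fuk, D. Kh. and Nagaev, S. V. Probability inequalities for sums of independent random variables. Theory Probab. Appl., 1971.
- Harrison, C. and Manurangsi, P. Optimal partition selection with Rényi differential privacy. arXiv:2603.09167, 2026.
- Li, N., Qardaji, W., and Su, D. On sampling, anonymization, and differential privacy. ASIACCS, 2012.
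- Linder, E., Raskhodnikova, S., Smith, A., and Steinke, T. Privately evaluating untrusted black-box functions. STOC, 2025.
- Steinke, G. F. and Steinke, T. Privately estimating black-box statistics. COLT, 2026.
- Steinke, T. and Ullman, J. Between pure and approximate differential privacy. J. Privacy and Confidentiality, 2016.
- Tang, X., et al. Privacy-preserving in-context learning with differentially private few-shot generation. ICLR, 2024.
- Xie, S. M., Raghunathan, A., Liang, P., and Ma, T. An explanation of in-context learning as implicit Bayesian inference. ICLR, 2022.
- Yamasaki, Y., Niwa, K., Chijiwa, D., Fukami, T., and Miura, T. Plausible token amplification for improving accuracy of differentially private in-context learning based on implicit Bayesian inference. ICML, 2025.
- Zhu, W., Kairouz, P., McMahan, B., Sun, H., and Li, W. Federated heavy hitters discovery with differential privacy. AISTATS, 2020.

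## A. Limitations and future work

First, logarithmic gaps remain when $\delta$ is close to $1/n$, and in the location of the transition near $k=(\varepsilon n)^M$. Corollary 1 has no such gap.

Second, the impossibility results use one record per shard and a limit on calls at each position. They do not cover an average limit, or generators that inspect records without calling the model. For large datasets, the regime $k>n^2$ mainly concerns calls that return phrases or whole answers.

Third, Decoders A and B abstain often when shards disagree. Their practical accuracy, and that of Decoder C, requires experiments. Since (1) holds for any rule applied within a shard, PTA can be applied before voting at no privacy cost.

## B. Related works

**(i) Private text generation.** Existing generators add noise to averaged predictions (Tang et al., 2024; Yamasaki et al., 2025), clip logits (Amin et al., 2024), mix with a public model (Flemings et al., 2024), or aggregate coordinated votes (Cohen et al., 2023).

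In a Gaussian argmax, a lead of $M$ votes must beat $k-1$ noise variables. Faithfulness therefore forces a noise level $\sigma=O(M/\sqrt{\log k})$. The accounting of Tang et al. and Yamasaki et al. charges for the whole noisy vector, and its $\delta$ tends to $1-(1-MN/n)^T$ as $\sigma\to0$. It cannot give Theorem 1(b) with a fixed number of calls.

**(ii) Sampling and thresholds.** That sampling followed by thresholding is private is due to Li et al. (2012), Zhu et al. (2020), and Bharadwaj and Cormode (2022). The last is the closest earlier work. Its Lemma 2 gives $(\varepsilon_0,\delta_0)$-DP for threshold $r$ and sampling rate $\alpha(1-e^{-\varepsilon_0})$, with $\delta_0=(\alpha e^{1/(1+\alpha)})^r$.

Combine that lemma with advanced composition, for constant $\varepsilon$, constant expected sample size and $\delta\asymp1/n$. It certifies $n^{2(r-1)/(r+2)}$ releases, up to logarithms. The exponent is $4/5$ for $r=3$ and is below $2$ for every fixed $r$. Theorem 3 gives exponent $2$ at $r=3$.

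Other work obtains guarantees for unbounded domains from full counts (Harrison and Manurangsi, 2026), or optimal composition with bounded noise (Dagan and Kur, 2022), without restricting calls. Sampling proportionally to a power appears in Epasto et al. (2020). Our one-call generator is subsampled randomized response, which Cheu and Nayak (2025) use for private sampling.

**(iii) Composition and lower bounds.** The split in Theorem 2 follows the truncation idea of Fuk and Nagaev (1971). Approximate concentrated DP (Bun and Steinke, 2016) also sets aside a bad event, but charges its entire probability. We charge jumps according to their size, which is what makes Theorem 1(b) match (c).

Our attacks build on fingerprinting and tracing (Bun et al., 2014; Dwork et al., 2015). The duplication step in Appendix C.4 is from Steinke and Ullman (2016). Linder et al. (2025) and Steinke and Steinke (2026) bound the calls needed to privatize one black-box statistic on large subsets. We consider many outputs and a constant number of calls for each.

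## C. Missing proofs of the impossibility results

### C.1. A random table

Put $\rho=\eta/12$. For an integer $1\le w<k$, put $p=\rho/w$. Independently at each position $t$:

1. Choose a uniform set $U_t\subseteq\mathcal V$ of size $w+1$.
2. Choose a uniform consensus token $o_t\in U_t$, and let $W_t=U_t\setminus\{o_t\}$.
3. Draw the entries $x_{i,t}$ independently, with mass $1-\rho$ on $o_t$ and mass $p$ on each token of $W_t$.

We call $(U_t,o_t)_{t\le T}$ the parameters. By Markov's inequality, more than $\eta n$ entries differ from $o_t$ with probability at most $1/12$. Faithfulness gives

$$\Pr[y_t=o_t]\ge\tfrac23\cdot\tfrac{11}{12}>0.6. \tag{4}$$

By adding calls at the end, assume that exactly $M$ distinct entries are revealed at each position. Let $H$ consist of the generator's coins, calls and answers. It determines $y$. Call position $t$ *seen* if $y_t$ is one of its revealed entries.

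For fixed coins, a value of $H$ occurs exactly when the table agrees with it on the revealed cells. This has two consequences. Given $H$, the positions are independent, and each follows its prior conditioned on its revealed entries. Given also the parameters, the unrevealed entries retain their original law.

Finally, let $y^{(i)}$ be the output when record $i$ is redrawn using the same parameters. Given the parameters, $y^{(i)}$ has the same law as $y$ and is independent of $x_i$.

### C.2. Proof of Theorem 1(c)

Take $w=\lceil\varepsilon n\rceil$ and $\gamma=wp^M/2\le1/2$. We may assume $k\ge32p^{-M}$ and $n\delta<1/32$. In particular, $(w+1)/k\le\gamma/8$.

**Step 1: the posterior at one position.** Let $m_v$ be the number of revealed entries equal to $v$. If $U_t$ contains all revealed tokens, their likelihood is $p^M((1-\rho)/p)^{m_{o_t}}$. Otherwise it is zero.

Given $H$, the set $U_t$ is therefore uniform among the sets containing the revealed tokens. Within it, $o_t=v$ has weight $((1-\rho)/p)^{m_v}\in[1,p^{-M}]$. It follows that

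$$\begin{aligned}
\Pr[y_t\in U_t\mid H]&\le\frac{w+1}{k}\le\frac\gamma8 &&\text{if $t$ is not seen},\\
\Pr[y_t\in W_t\mid H]&\ge\frac{w}{w+p^{-M}}\ge\gamma &&\text{if $t$ is seen}.
\end{aligned}\tag{5}$$

The last inequality uses $w\le p^{-M}$. By (4) and the first line, each position is seen with probability at least $1/2$.

**Step 2: a rare token is released.** Put $T'=\min\{T,\lfloor1/\gamma\rfloor\}$. Let $F$ be the event that $y_t\in W_t$ for some $t\le T'$, and let $\tau$ be the first such position.

If $s$ of the first $T'$ positions are seen, conditional independence and (5) give

$$\Pr[F\mid H]\ge1-(1-\gamma)^s\ge\gamma s/2,$$

because $\gamma s\le1$. Also, a union bound in (5) shows that $F$ occurs with $\tau$ not seen with probability at most $\gamma T'/8$. Hence

$$\Pr[F]\ge\gamma T'/4,\qquad \Pr[F,\ \tau\text{ seen}]\ge\Pr[F]/2. \tag{6}$$

**Step 3: tracing.** Let $F_i$ be the event that $F$ occurs and $x_{i,\tau}=y_\tau$. Given $H$ and the parameters, on $F$ each of the $n-M$ unrevealed entries at $\tau$ matches $y_\tau$ with probability $p$. If $\tau$ is seen, a revealed entry matches too. Thus

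$$\sum_i\Pr[F_i]\ge\big(\tfrac12+(n-M)p\big)\Pr[F].$$

Given the parameters and $x_i$, the event $F_i$ depends only on the output. With $y^{(i)}$ in place of $y$, its probability is $p\Pr[F]$. Applying DP conditionally on both tables and the parameters, then averaging, gives

$$\Pr[F_i]\le e^\varepsilon p\Pr[F]+\delta.$$

Combining the two displays,

$$\big(\tfrac12-Mp-(e^\varepsilon-1)np\big)\Pr[F]\le n\delta .$$

We have $Mp+(e^\varepsilon-1)np\le(M+2)\rho\le1/4$. With (6), this gives $\gamma T'\le16n\delta<1/2$. Since $\gamma\lfloor1/\gamma\rfloor\ge1/2$, necessarily $T'=T$. Therefore

$$T\le32\rho^{-M}\,n\delta\,\lceil\varepsilon n\rceil^{M-1}. \qquad\square$$

### C.3. Proof of the upper bound in Theorem 1(d)

Take $w=k-1$. Given $H$, the one revealed token at $t$ equals $o_t$ with probability $1-\rho$. Each other token equals $o_t$ with probability $p$. By (4), position $t$ is seen with probability at least $0.6-p\ge1/2$. Define

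$$Z_i=\sum_t\mathbf 1\{y_t\ne o_t\}\big(\mathbf 1\{x_{i,t}=y_t\}-p\big).$$

Unrevealed entries contribute zero in expectation. The revealed entry at $t$ contributes

$$\rho\Pr[t\text{ seen}]-p\Pr[y_t\ne o_t]\ge\rho/2-0.4p\ge\rho/10 .$$

Hence $\sum_i\mathbb EZ_i\ge\rho T/10$.

Let $Z_i'$ be the same score computed from $y^{(i)}$ and the original $x_i$. It has mean zero and variance at most $pT$. Its positive and negative parts therefore have a common mean $\mu\le\sqrt{pT}/2$. Integrating the DP inequality over thresholds in $[0,T]$ gives

$$\mathbb E(Z_i)_+\le e^\varepsilon\mu+\delta T,\qquad \mathbb E(Z_i)_-\ge e^{-\varepsilon}\mu-\delta T .$$

Thus $\rho T/10\le2\varepsilon n\sqrt{pT}+2n\delta T$. If $n\delta\le\rho/40$, then $T\le1600\,\varepsilon^2n^2/(\rho(k-1))$. $\square$

### C.4. Proof of Theorem 1(a)

This part uses a different table, with two tokens $0$ and $1$. Put $\Lambda'=\log(1/(n\delta))$ and $g=\min\{n,\lceil\Lambda'/(4\varepsilon)\rceil\}$. The hypotheses ensure $g\varepsilon\ge1$.

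Split the records into at most $n/g$ groups, each of size at most $2g$. Draw independent $p_t$ with density $c_0/(p(1-p))$ on $[\rho,1-\rho]$, where $c_0$ normalizes. All records of group $j$ equal one string $z_j$, and the bits $z_{j,t}\sim\mathrm{Bernoulli}(p_t)$ are conditionally independent.

Let $\phi_t(p)=\Pr[y_t=1\mid p_t=p]$, a polynomial in $p$. The argument for (4) gives $\phi_t(1-\rho)-\phi_t(\rho)\ge1/5$. Differentiating the product law gives

$$\sum_j\mathbb E\big[\mathbf 1\{y_t=1\}(z_{j,t}-p)\mid p_t=p\big]=p(1-p)\phi_t'(p).$$

So the scores $Z_j=\sum_t\mathbf 1\{y_t=1\}(z_{j,t}-p_t)$ satisfy $\sum_j\mathbb EZ_j\ge c_0T/5$.

Redraw group $j$, and apply group privacy and Hoeffding's inequality. For $s\ge0$,

$$\Pr[Z_j>s]\le\min\{1,e^{2g\varepsilon-2s^2/T}\}+2ge^{2g\varepsilon}\delta .$$

Integrating over $[0,T]$ and summing over groups yields

$$c_0T/5\le\frac ng\big(\sqrt{g\varepsilon T}+\sqrt T\big)+2n\delta e^{2g\varepsilon}T .$$

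The last term is at most $2e^2\sqrt{n\delta}\,T$, which is at most $c_0T/10$ when $n\delta$ is small. Therefore $T\le C\varepsilon n^2/g$, and substituting $g$ proves the claim. $\square$

## D. Privacy and accuracy analysis

### D.1. Proof of Theorem 2

Draw $(Y_t)_{t\le T}$ from $P$, and put $\ell_t=\log(P_t(Y_t)/Q_t(Y_t))\in(-\infty,\infty]$. Call step $t$ a *jump* if $\ell_t>(\log2)/\lambda$. Let $J$ be the sum of $\ell_t$ over jumps, and $A$ the sum over the other steps. Then

$$P(E)-e^\varepsilon Q(E)\le\mathbb E(1-e^{\varepsilon-A-J})_+\le\Pr[A>\varepsilon/2]+\mathbb E(1-e^{\varepsilon/2-J})_+ . \tag{7}$$

**Ordinary steps.** Fix a history, and let $G=\{y:Q_t(y)>0,\ P_t(y)\le2^{1/\lambda}Q_t(y)\}$. Outside $G$ we have $P_t\ge Q_t$, so $\sum_G(P_t-Q_t)\le0$. The increment $A_t$ of $A$ thus satisfies

$$\mathbb E[e^{\lambda A_t}\mid\text{past}]
\le1+\sum_G\big(P_t^{1+\lambda}Q_t^{-\lambda}-P_t-\lambda(P_t-Q_t)\big)
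=1+\sum_GQ_t\,f\big(\sqrt{P_t/Q_t}\big),$$

where $f(s)=s^{2+2\lambda}-(1+\lambda)s^2+\lambda$. We have $f(1)=0$. When $s\ge0$ and $s^{2\lambda}\le2$,

$$|f'(s)|=2(1+\lambda)s\,|s^{2\lambda}-1|\le4\lambda(1+\lambda)\max(1,s)^{2\lambda}|s-1|\le8\lambda(1+\lambda)|s-1| .$$

Hence $f(s)\le4\lambda(1+\lambda)(s-1)^2$ on this range, and the conditional expectation is at most $1+4\lambda(1+\lambda)h^2$. Iterating over $t$ and applying Markov's inequality bounds $\Pr[A>\varepsilon/2]$ by the first term of (2).

**Jumps.** Put $\xi_t=1-e^{-\ell_t/r}$ at jumps, and $\xi_t=0$ otherwise. The hypothesis says that $\mathbb E[\xi_t^r\mid\text{past}]\le d^r$. Every nonzero $\xi_t$ is at least $u$, so

$$\mathbb E[\xi_t^j\mid\text{past}]\le d^ru^{j-r}\qquad(1\le j\le r).$$

Let $\Xi=\sum_t\xi_t$. Expand $\Xi^r$, and group the terms by the partition $\pi$ of $\{1,\dots,r\}$ that records which time indices coincide. Conditioning backward in time gives

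$$\mathbb E\,\Xi^r\le\sum_\pi\prod_{B\in\pi}Td^ru^{|B|-r}=u^r\sum_\pi\Big(\frac{Td^r}{u^r}\Big)^{|\pi|}\le b_rTd^r. \tag{8}$$

With $z=\min\{\Xi,1\}$, we have $e^{-J/r}=\prod_t(1-\xi_t)\ge1-z$. For $0<\alpha<1$, convexity gives

$$1=(z+(1-z))^r\le\alpha^{1-r}z^r+(1-\alpha)^{1-r}(1-z)^r .$$

Choose $\alpha=1-e^{-\varepsilon/(2(r-1))}$. Then $(1-\alpha)^{1-r}=e^{\varepsilon/2}$, and so

$$(1-e^{\varepsilon/2-J})_+\le\alpha^{1-r}\,\Xi^r .$$

Finally, $1/\alpha\le1+2(r-1)/\varepsilon$. Taking expectations and using (7) and (8) proves (2). $\square$

### D.2. Sensitivity of the decoders

**Lemma 1.** *Let $P,Q$ be the one-step output laws of a decoder for vote laws $q,q'$ satisfying (1). With $(r,K)$ as in Theorem 3,*
$$\|P^{1/s}-Q^{1/s}\|_s\le K\Delta\qquad\text{for }s\in\{2,r\}.$$

*Proof.* Let $\chi(q)=\sum_vq_v^r$. Since $\chi(q)-\chi(q')\le r\sum_v(q_v-q'_v)_+$, symmetry gives $|\chi(q)-\chi(q')|\le r\Delta$.

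The map $z\mapsto z^{r/2}$ is $(r/2)$-Lipschitz on $[0,1]$. Both norms in the lemma are therefore at most $(r/2)\|P^{1/r}-Q^{1/r}\|_1$.

**Decoder A.** Here $P(v)=0.9\,q_v^M$ and $P(\bot)=1-0.9\,\chi(q)\ge1/10$. The token roots change by at most $2\Delta$ in total. On $[1/10,1]$, the derivative of $z^{1/M}$ is at most $10/M$, so the root at $\bot$ changes by at most $10\Delta$. The $\ell_1$ distance is at most $12\Delta$, which gives $K=6M$.

**Decoder B.** Here $P(\bot)=(1-\chi)^3$ and $P(v)=q_v^3\,\omega(\chi)$, where $\omega(\chi)=1+(1-\chi)+(1-\chi)^2$. Since $1\le\omega\le3$ and $|\omega'|\le3$, the function $\omega^{1/3}$ is 1-Lipschitz. The token roots change by at most $2\cdot3^{1/3}\Delta+3\Delta$ in total, and the root at $\bot$ by at most $3\Delta$. The sum is below $9\Delta$, so $K=14$ suffices.

**Decoder C.** The vote counts are independent $\mathrm{Poisson}(Mq_v)$ variables. Let $\pi_x$ be the law of $X\mathbf 1\{X\ge r\}$ for $X\sim\mathrm{Poisson}(x)$. For $x>0$, its score $\psi_x=\partial_x\log\pi_x$ is

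$$\psi_x(0)=-\frac{\Pr[X=r-1]}{\Pr[X<r]}\in[-1,0],\qquad\psi_x(j)=\frac jx-1\quad(j\ge r).$$

For $j\ge r$, we have $j^r\le(r^r/r!)\,j(j-1)\cdots(j-r+1)$. The $r$-th factorial moment of $X$ is $x^r$. Hence

$$\mathbb E|\psi_x|^r\le1+\mathbb E\big[(X/x)^r\mathbf 1\{X\ge r\}\big]\le1+r^r/r!\le e^r .$$

For $s\in\{2,r\}$, this gives $\|\partial_x\pi_x^{1/s}\|_s=s^{-1}(\mathbb E|\psi_x|^s)^{1/s}\le e/2$. Integrating,

$$\|\pi_x^{1/s}-\pi_{x'}^{1/s}\|_s\le\tfrac e2|x-x'|,$$

and Fatou's lemma extends this to $x'=0$.

Now change $q$ into $q'$ one coordinate at a time. Tensoring with the $s$-th root of a probability vector preserves the $\ell_s$ norm. The triangle inequality bounds the total change by $(e/2)M\|q-q'\|_1\le eM\Delta$. $\square$

### D.3. Proofs of Theorem 3 and of the remaining parts of Theorem 1

Condition on all public randomness, which is independent of the data. At every history, the vote laws on neighboring datasets satisfy (1). Set $\lambda=8\Lambda/\varepsilon$. If

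$$Th^2\le\frac{\varepsilon^2}{256\Lambda}, \tag{9}$$

then $4\lambda(\lambda+1)Th^2\le\lambda\varepsilon/4$. The first term of (2) is then at most $e^{-2\Lambda}\le\delta/2$.

**Arbitrary vocabulary.** By Lemma 1, we may take $h=d=K\Delta$. For small $c_r$, condition (3) implies (9) and makes the second term of (2) at most $\delta/2$.

It remains to check $Td^r\le u^r$. We have $u\ge1/(2\lambda r)=\varepsilon/(16r\Lambda)$. Since $\delta\le\varepsilon^2$, condition (3) gives $Td^r\le c_r\sqrt\delta\,\varepsilon^r$. The quantity $\sqrt\delta\,\Lambda^r$ is bounded in terms of $r$, so a small enough $c_r$ suffices.

**Small vocabulary.** After uniform replacement, the output law is

$$\bar P(v)=0.9\,q_v^M+P(\bot)/k\ge1/(10k).$$

Its $M$-th root is the $\ell_M$ norm of the pair $\big(0.9^{1/M}q_v,\ (P(\bot)/k)^{1/M}\big)$. By the estimates for Decoder A, this root changes by at most $11\Delta$. The same is true for $M=1$, where $P(\bot)$ is constant. Therefore

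$$\bar P(v)/\bar Q(v)\le\exp\big(11M\Delta(10k)^{1/M}\big)\le2^{1/\lambda}$$

under the assumed bound on $k$. There are no jumps, so Theorem 2 applies with $d=0$, and only (9) is needed.

For $M\ge2$, Lemma 1 and data processing for the Hellinger distance give $h\le6M\Delta$. For $M=1$, the lower bound on $\bar P$ and $\bar Q$ gives $h^2\le(10k/4)\|q-q'\|_2^2\le5k\Delta^2$. This proves Theorem 3.

Finally, if $q_v\ge1-\eta$, Decoder A outputs $v$ with probability at least $0.9(1-M\eta)\ge0.81$. It is therefore $\eta$-faithful. Setting $\Delta=1/n$ proves Theorem 1(b) and the remaining half of (d). $\square$

### D.4. Proof of Proposition 1

Let $p,p'$ be distributions at total variation distance $z$. If both give positive mass to $v$, their coordinated votes both equal $v$ with probability

$$\Big(\sum_{v'}\max\Big\{\frac{p_{v'}}{p_v},\frac{p'_{v'}}{p'_v}\Big\}\Big)^{-1}\ge\frac{\min(p_v,p'_v)}{1+z}.$$

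Summing over $v$ gives the standard agreement bound $(1-z)/(1+z)\ge1-2z$.

Generate a real demonstration from $p_{\rm prompt}$ using the same exponentials as Decoder B. While the prefixes coincide, each of the first three votes differs from the real next token with probability at most $2\zeta$. If none differs, Decoder B outputs that token. The two demonstrations therefore differ with probability at most $6L\zeta$.

Since $|\ell_\theta|\le R$, the two expectations of $\ell_\theta$ differ by at most $12RL\zeta$. Given the dataset, the generated demonstrations are independent, and Hoeffding's inequality gives the stated bound. $\square$
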